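# Minimax Regression for the Weibull Accelerated Life Testing Model Under Arbitrary Adaptive Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study accelerated life tests in which the Weibull shape is linear in $p$ stress covariates and the scale may vary freely across stress levels. Units may be withdrawn by any rule that depends on the past, provided that a pre-fixed number of failures, at least two, is observed at each level. We propose an estimator of the shape coefficients that solves one convex problem. On every sample, its Stein loss is at most the log-likelihood ratio of an uncensored gamma regression. We prove that this ratio has mean less than $0.68p$ in every design, and that every estimator has worst-case risk greater than $p/2$ in every design. The estimator is exactly minimax for a common shape and for saturated designs. It is asymptotically minimax, with the sharp constant, in all designs. Neither maximum likelihood nor the two-step likelihood regression admits such a bound. We also obtain exact confidence regions and a finite-sample error bound for the scale coefficients.

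**Keywords:** Accelerated Life Testing, Adaptive Progressive Censoring, Gamma Regression, Minimax Estimation, Weibull Distribution.

**Subject Classifications:** 62C20, 62F10, 62J12, 62N05.

## 1 Introduction and Background

An accelerated life test (ALT) runs units at high temperature or voltage and extrapolates their lifetimes to normal use. Extrapolated Weibull quantiles are sensitive to the shape parameter, so it matters whether the shape changes with stress and how well that change can be estimated. The information available is limited. Each stress level often yields only a few failures, and surviving units are withdrawn during the test, sometimes in response to the failures already seen.

Konar, Jat, Joshi and Sengupta (2026) model the shape as a linear function of inverse temperature and log voltage. They work under progressive hybrid censoring (PHC; Kundu and Joarder, 2006) and adaptive progressive hybrid censoring (APHC; Ng, Kundu and Chan, 2009). Because the full likelihood is hard to maximize, they compute maximum likelihood (ML) estimates level by level and regress these on the stresses. Their justification lets the number of failures at each level tend to infinity and restricts the removal plan. This raises a basic question. How accurately can the stress coefficients be estimated when the failure counts are small and nothing is assumed about the removals?

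Several earlier results bear on this question. Meeter and Meeker (1994) planned ALTs in which the shape depends on stress. Lin and Balakrishnan (2011) studied ML asymptotics for fixed progressive plans. Cramer and Iliopoulos (2010) showed that normalized exponential spacings remain independent under adaptive removals, and Ye et al. (2014) studied bias correction in that setting.

The closest work is that of Wang, Yu and Jones (2010), who found an exact chi-square pivot for the shape of one progressively censored sample and inverted it to obtain an estimator. Wang, Yu and Sheng (2014) and Zhang, Yang and Kong (2021) applied this pivot to ALTs with a common shape. Nongrum and Jena (2026) used it for several populations with a common shape. Our estimator is built from the same pivot. To our knowledge, no risk bound valid over all censoring schemes, and no minimax theorem over such schemes, has been available even for one stress level.

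Part of our analysis concerns the mean of a Cramér transform. For general log-concave measures on $\mathbb R^p$, Giannopoulos and Tziotziou (2025) proved the optimal bound $O(p\log p)$. The measures arising here are linear images of independent exponential variables, whose densities were studied by Barvinok and Rudelson (2021). For these we obtain the bound $0.68p$.

The paper makes four contributions.

1. We construct a convex estimator whose loss, under every adaptive scheme, is dominated sample by sample by the loss of ML in an uncensored gamma regression (Theorem 1).
2. We prove that, in every design with at least two failures per level,
$$p/2<\text{minimax risk}\le\text{worst-case risk of this estimator}<0.68\,p .$$
The upper constant tends to $1/2$ as the failure counts grow. For a common shape and for saturated designs the estimator is exactly minimax (Theorems 2–4).
3. We show that the worst-case risks of ML and of the two-step method are unbounded (Theorem 5).
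4. We give exact confidence regions and a finite-sample error bound for the scale coefficients (Theorems 6 and 7).

Section 2 describes the model. Section 3 develops the estimator and its minimax theory. Section 4 treats inference on the stress coefficients. Section 5 gives a data illustration, and Section 6 concludes.

## 2 The Weibull ALT Model

There are $K$ stress levels, with covariate vectors $z_1,\dots,z_K$ spanning $\mathbb R^p$. The leading example is $z_k=(1,1/T_k,\log V_k)'$, where $T_k$ is temperature and $V_k$ is voltage. Lifetimes are independent. At level $k$ their survival function is $\exp\{-(t/\lambda_k)^{\alpha_k}\}$, with
$$\alpha_k=z_k'c,\qquad c\in\mathcal C=\{c\in\mathbb R^p: z_k'c>0\text{ for all }k\}. \tag{1}$$
We assume that $\mathcal C$ is nonempty. The scales $\lambda_k>0$ are unrestricted until Subsection 4.2, so our upper bounds hold under any life-stress model for the scale.

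We write $\mathrm{Gamma}(\nu)$ for the gamma law with shape $\nu$ and rate one, and $\psi$ for the digamma function.

### 2.1 Statistical Framework of Adaptive Censoring

Fix integers $m_k\ge2$ and put $\nu_k=m_k-1$. A *scheme* consists of sample sizes $n_k\ge m_k$ and a removal rule. The rule may withdraw surviving units at any time. It may be randomized and may use the past of all levels. It must leave enough units for $m_k$ failures to occur at level $k$, and that level stops at its $m_k$-th failure. Complete samples, Type-II censoring, progressive Type-II censoring and APHC are all schemes.

At level $k$, let $X_{k1}<\dots<X_{km_k}$ be the failure times. Let $e_{kj}$ be the time at which unit $j$ leaves the test, by failure or removal. Let $N_k(t)$ count the failures up to time $t$, and let $Y_k(t)=\#\{j:e_{kj}\ge t\}$.

Formally, dependence on the past alone means the following (Andersen et al., 1993). With respect to the history of the experiment, $(N_1,\dots,N_K)$ is a multivariate counting process with intensities $Y_k(t)\,\alpha_kt^{\alpha_k-1}/\lambda_k^{\alpha_k}$.

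### 2.2 Loss Function and Minimax Risk

Put $\phi(t)=t-1-\log t$. We measure error by Stein's loss
$$\ell(\alpha,\hat\alpha)=\sum_{k=1}^K\nu_k\,\phi(\alpha_k/\hat\alpha_k). \tag{2}$$
Near the truth this is approximately $\frac12\sum_k\nu_k(\hat\alpha_k/\alpha_k-1)^2$. A bounded risk therefore corresponds to the parametric rate in the total number of failures.

For a given design $(z_k,m_k)_{k\le K}$, define
$$R(\hat\alpha)=\sup_{\text{scheme},\,c,\,\lambda}\mathbb E\,\ell(\alpha,\hat\alpha),\qquad R^*=\inf_{\hat\alpha}R(\hat\alpha).$$
The infimum is over all estimators with values in $(0,\infty)^K$, including those that know the scheme. Finally, for $G\sim\mathrm{Gamma}(N)$, put
$$\rho(N)=N\,\mathbb E\phi(G/N)=N\{\log N-\psi(N)\}.$$
The classical inequality $\psi(N)<\log N-1/(2N)$ gives $\rho(N)>1/2$.

## 3 Minimax Estimation of the Shape Parameters

### 3.1 The Estimating Equation has a Unique Root

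For a trial shape $\beta>0$, define
$$S_k(t;\beta)=\sum_{j=1}^{n_k}\min(e_{kj},t)^\beta,\qquad H_k(\beta)=\sum_{i=1}^{m_k-1}\log\frac{S_k(X_{km_k};\beta)}{S_k(X_{ki};\beta)} .$$
For progressive Type-II data, $2H_k$ is the pivot of Wang, Yu and Jones (2010). We estimate $c$ by the solution $\hat c\in\mathcal C$ of
$$\sum_{k=1}^K\frac{z_k}{z_k'\hat c}\,\{\nu_k-H_k(z_k'\hat c)\}=0, \tag{3}$$
and set $\hat\alpha_k=z_k'\hat c$. The estimator does not use the removal rule or any model for the scales.

**Lemma 1 (Pivots).** *Under every scheme, the vectors*
$$(\Gamma_{ki})_{i\le m_k},\qquad \Gamma_{ki}=S_k(X_{ki};\alpha_k)/\lambda_k^{\alpha_k},$$
*are the first arrival times of $K$ independent unit-rate Poisson processes. Consequently, the variables $G_k=H_k(\alpha_k)\sim\mathrm{Gamma}(\nu_k)$ and $\Gamma_{km_k}\sim\mathrm{Gamma}(m_k)$, $k\le K$, are all independent.*

*Proof.* We use the time-change theorem of Meyer (1971); see also Brown and Nair (1988). It states that if a multivariate counting process has continuous compensators tending to infinity, then transforming each component by its own compensator gives independent unit-rate Poisson processes.

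Continue each $N_k$ after its last failure by an independent unit-rate Poisson process. Up to that failure, its compensator is $S_k(t;\alpha_k)/\lambda_k^{\alpha_k}$. This proves the first claim. The ratios $\Gamma_{ki}/\Gamma_{km_k}$, $i<m_k$, are uniform order statistics independent of $\Gamma_{km_k}$, which proves the second. ∎

The next lemma strengthens the known monotonicity of $H_k$. It is the property on which our comparison rests.

**Lemma 2 (Monotonicity and Uniqueness).** *The function $L_k(\beta)=H_k(\beta)/\beta$ is continuous, nondecreasing, bounded and bounded away from zero. Equation (3) has exactly one solution in $\mathcal C$.*

*Proof.* Write $S_k(t;\beta)=t^\beta D_k(t;\beta)$, where
$$D_k(t;\beta)=\sum_j\min(e_{kj}/t,1)^\beta .$$
Since $\partial_tS_k=\beta t^{\beta-1}Y_k(t)$ almost everywhere,
$$L_k(\beta)=\int_{X_{k1}}^{X_{km_k}}N_k(t)\,\frac{Y_k(t)}{D_k(t;\beta)}\,\frac{dt}{t}. \tag{4}$$
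The function $D_k$ is continuous and nonincreasing in $\beta$, and $1\le Y_k\le D_k\le n_k$ on the range of integration. This proves the first claim.

Equation (3) is the stationarity condition for
$$Q(c)=\sum_k\Big\{\int_0^{z_k'c}L_k(\beta)\,d\beta-\nu_k\log z_k'c\Big\}.$$
Each summand is a strictly convex function of $z_k'c$ that tends to infinity at $0$ and at $\infty$. The $z_k$ span $\mathbb R^p$, so $Q$ has a unique minimizer in $\mathcal C$. ∎

### 3.2 Comparison with Gamma Regression Under Every Scheme

For $c\in\mathcal C$, put $u_k=z_k/\alpha_k$ and define
$$\Lambda^*(y)=\sup_r\Big\{\sum_k\nu_k\log(1+u_k'r)-r'y\Big\},\qquad \Lambda(c)=\Lambda^*\Big(\sum_kH_k(\alpha_k)u_k\Big). \tag{5}$$
The supremum is over all $r$ with $1+u_k'r>0$ for every $k$. The function $\Lambda^*$ is nonnegative, convex and lower semicontinuous.

At the true $c$, Lemma 1 shows that $\Lambda=\Lambda(c)$ is the maximized log-likelihood ratio of a gamma regression. Its responses $G_k/\alpha_k$ are independent, with shapes $\nu_k$ and rates $z_k'c$. In particular, the law of $\Lambda$ depends on neither the scheme nor the scales.

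**Theorem 1 (Pathwise Comparison).** *For every sample and every $c\in\mathcal C$,*
$$\ell(\alpha,\hat\alpha)\le\Lambda(c).$$

*Proof.* Put $r=\hat c-c$, so that $u_k'r=\hat\alpha_k/\alpha_k-1$. Take the inner product of (3) with $r$, and use the monotonicity of $L_k$:
$$\sum_k\nu_k\Big(1-\frac{\alpha_k}{\hat\alpha_k}\Big)=\sum_k(\hat\alpha_k-\alpha_k)L_k(\hat\alpha_k)\ge\sum_k(\hat\alpha_k-\alpha_k)L_k(\alpha_k)=\sum_k(u_k'r)H_k(\alpha_k).$$
Substituting this into (2) gives
$$\ell(\alpha,\hat\alpha)\le\sum_k\big\{\nu_k\log(1+u_k'r)-(u_k'r)H_k(\alpha_k)\big\}\le\Lambda(c).\qquad∎$$

**Remark 1.** The comparison cannot be improved. Under Type-II censoring with all $n_k\to\infty$, the ratio $Y_k/D_k$ in (4) tends to one uniformly. Equation (3) then becomes the likelihood equation of the gamma regression, and both inequalities in the last display become equalities.

### 3.3 Upper Bound on the Risk for Every Design

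Large-sample theory suggests that $\mathbb E\Lambda\approx p/2$. We now prove a bound of this size with no condition on the sample sizes, the leverages or the dimension. Define
$$\kappa(t)=\frac{1-t+t\log t}{(1-t)^2}=\int_0^1\frac{1-s}{1-s+st}\,ds,\qquad C_\nu=\mathbb E[\kappa(G/\nu)\mid G\le\nu],\quad G\sim\mathrm{Gamma}(\nu).$$
The function $\kappa$ is continuous and decreasing, with $\kappa(0)=1$ and $\kappa(1)=1/2$. Hence $C_\nu>1/2$, and $C_\nu\to1/2$ as $\nu\to\infty$.

**Lemma 3.** *Let $\nu\ge1$. There is a locally Lipschitz function $B$ on $(0,\infty)$, continuously differentiable except possibly at $1$, such that $t|B(t)|/(1+t)$ is bounded and*
$$(1-t)B(t)+tB'(t)\,d\ \ge\ \phi(t)-C_\nu d\qquad(t\ne1,\ 0\le d\le1/\nu). \tag{6}$$
*Moreover, $C_1=0.678\ldots<0.68$.*

*Proof.* Let $B_0(t)=\phi(t)/(1-t)$, with $B_0(1)=0$. This function is smooth, and differentiation gives $tB_0'(t)=-\kappa(t)$. Let $B_1(t)=0$ for $t\ge1$, and
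$$B_1(t)=t^{-\nu}e^{\nu t}\int_0^t\{\kappa(s)-C_\nu\}s^{\nu-1}e^{-\nu s}\,ds\qquad(0<t<1).$$
The integral over $(0,1)$ vanishes by the definition of $C_\nu$. Since $\kappa$ decreases, $B_1$ is nonnegative. It is also continuous and bounded. On $(0,1)$ it satisfies
$$tB_1'=\kappa-C_\nu-\nu(1-t)B_1.$$

Take $B=B_0+B_1$. For $t<1$, the left side of (6) equals
$$\phi(t)-C_\nu d+(1-t)B_1(t)(1-\nu d),$$
and the last term is nonnegative. For $t>1$, it equals $\phi(t)-\kappa(t)d$, and $\kappa(t)<C_\nu$. This proves (6). The growth bound holds because $B_0(t)\sim-\log t$ at zero and $B_0(t)\to-1$ at infinity.

Finally, $(te^{-t}B_0)'=e^{-t}(\phi-\kappa)$. Integrating over $(0,1)$ gives
$$(1-e^{-1})\,C_1=\int_0^1\phi(t)e^{-t}dt=\sum_{j\ge0}\frac{(-1)^j}{j!\,(j+1)^2}-e^{-1}=0.4287\ldots\qquad∎$$

**Theorem 2 (Upper Bound).** *For every design and every $\nu$ with $1\le\nu\le\min_k\nu_k$,*
$$R(\hat\alpha)\le\sup_{c\in\mathcal C}\mathbb E\Lambda\le C_\nu\,p .$$

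*Proof.* The first inequality follows from Theorem 1. To prove the second, fix $c$ and let $W=\sum_kG_ku_k$, so that $\Lambda=\Lambda^*(W)$.

*Step 1: Duality.* For $\mu>0$ we have $\sup_{s>-1}\{\log(1+s)-s\mu\}=\phi(\mu)$. Hence, for any positive $\mu_1,\dots,\mu_K$,
$$\Lambda^*\Big(\sum_k\nu_k\mu_ku_k\Big)\le\sum_k\nu_k\phi(\mu_k). \tag{7}$$
We shall take the $\mu_k$ to be conditional means.

Let $W_\varepsilon=W+\varepsilon Z$, where $Z$ is an independent standard normal vector. Its density $f$ is smooth and positive. It is also log-concave, because each $G_k$ has a log-concave density and log-concavity is preserved by linear maps and convolution (Prékopa, 1973). Put
$$\mu_k(y)=\mathbb E[G_k\mid W_\varepsilon=y]/\nu_k,$$
and write $\partial_k$ for the derivative along $u_k$.

Let $g_a$ be the $\mathrm{Gamma}(a)$ density. We have $tg_a(t)=ag_{a+1}(t)$, and $g_{a+1}$ is the convolution of $g_a$ with the standard exponential density. Therefore
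$$\mu_k=\frac{f_k}{f},\qquad f_k(y)=\int_0^\infty e^{-t}f(y-tu_k)\,dt,\qquad\partial_kf_k=f-f_k. \tag{8}$$
Both $f$ and $f_k$ vanish at infinity, since each is a Gaussian smoothing of a probability measure.

*Step 2: Bounds on the derivatives.* We claim that
$$0\le\partial_k\mu_k\le1/\nu_k,\qquad\sum_k\nu_k\,\partial_k\mu_k\le p. \tag{9}$$
By log-concavity, $f(y-tu_k)/f(y)$ is nondecreasing as $y$ moves along $u_k$. Thus (8) gives $\partial_k\mu_k\ge0$.

Next, let $w$ be the density of $W_\varepsilon-G_ku_k$. Given $W_\varepsilon=y+su_k$, the variable $s-G_k$ has density proportional to
$$v\mapsto g_{\nu_k}(s-v)\,w(y+vu_k).$$
Since $g_{\nu_k}$ is log-concave, this family has a monotone likelihood ratio in $s$. Its mean, $s-\nu_k\mu_k(y+su_k)$, is therefore nondecreasing. This gives $\partial_k\mu_k\le1/\nu_k$. (The argument is the one behind the monotonicity theorem of Efron, 1965.)

Finally, differentiating the Gaussian kernel gives Tweedie's formula
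$$\sum_k\nu_k\mu_k(y)u_k=\mathbb E[W\mid W_\varepsilon=y]=y+\varepsilon^2\nabla\log f(y).$$
Taking divergences yields $\sum_k\nu_k\partial_k\mu_k=p+\varepsilon^2\Delta\log f\le p$. This proves (9).

*Step 3: Integration by parts.* On any line parallel to $u_k$, the function $f_kB(\mu_k)$ is locally Lipschitz. By (8), (9) and Lemma 3, almost everywhere on that line,
$$\partial_k\{f_kB(\mu_k)\}=f\,\{(1-\mu_k)B(\mu_k)+\mu_kB'(\mu_k)\,\partial_k\mu_k\}\ge f\,\{\phi(\mu_k)-C_\nu\,\partial_k\mu_k\}.$$
The corner of $B$ causes no difficulty. Points with $\mu_k=1$ and $\partial_k\mu_k\neq0$ are isolated on the line, and at points with $\mu_k=1$ and $\partial_k\mu_k=0$ both sides vanish.

The quantity $|f_kB(\mu_k)|$ is at most a constant times $f+f_k$, so it tends to zero at both ends of the line. Integrate along the line and then over all parallel lines. Since $f\phi(\mu_k)$ and $f\partial_k\mu_k$ are nonnegative, monotone convergence and Tonelli's theorem give
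$$\mathbb E\,\phi(\mu_k(W_\varepsilon))\le C_\nu\,\mathbb E\,\partial_k\mu_k(W_\varepsilon).$$
Multiply by $\nu_k$ and sum over $k$. By (7) and (9),
$$\mathbb E\,\Lambda^*\big(\mathbb E[W\mid W_\varepsilon]\big)\le C_\nu\,p .$$

*Step 4: Removing the smoothing.* The conditional mean is the best mean-square predictor, so
$$\mathbb E\,\big|\mathbb E[W\mid W_\varepsilon]-W\big|^2\le\mathbb E|W_\varepsilon-W|^2=p\varepsilon^2 .$$
Choose a sequence $\varepsilon\to0$ along which the convergence is almost sure. Lower semicontinuity and Fatou's lemma give $\mathbb E\Lambda^*(W)\le C_\nu p$. ∎

### 3.4 Lower Bound and Minimaxity

The closure of $\mathcal C$ is a $p$-dimensional polyhedral cone that contains no line. It therefore has a chain of faces
$$\{0\}=F_0\subset F_1\subset\dots\subset F_p,\qquad\dim F_j=j.$$
Let $j(k)$ be the least $j$ such that $c\mapsto z_k'c$ is not identically zero on $F_j$, and put
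$$M_j=\sum_{k:\,j(k)=j}\nu_k .$$
Since $F_{j-1}$ is a proper face of $F_j$, some constraint vanishes on $F_{j-1}$ but not on $F_j$. Thus $M_j\ge1$ for every $j$.

**Theorem 3 (Lower Bound).** *For every design and every such chain,*
$$R^*\ge\sum_{j=1}^p\rho(M_j)>p/2 .$$

*Proof.* We bound $R^*$ below by Bayes risks. Suppose that a prior confines each $\alpha_k$ to a compact interval in $(0,\infty)$. Clipping $\hat\alpha_k$ to that interval cannot increase the loss, so the loss may be taken to be bounded. The Bayes risk is then continuous under total variation convergence of the joint law of $c$ and the data. We use this in Steps 1 and 2.

*Step 1: Reduction to gamma regression.* Give $c$ any prior with compact support in $\mathcal C$. Use Type-II censoring with $n_k=n$. Put $\lambda_k=n^{1/\alpha_k}e^{\omega_k}$, where the $\omega_k$ are uniform on $[-A,A]$, independently of each other and of $c$.

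By Scheffé's lemma, $n$ times the first $m_k$ order statistics of $n$ standard exponentials converges in total variation to a vector of Poisson arrival times. As $n\to\infty$, the data therefore converge in total variation to
$$\log X_{ki}=\omega_k+\alpha_k^{-1}\log\Gamma_{ki}.$$
Given $c$, the differences $\log(X_{km_k}/X_{ki})$, $i<m_k$, form an ordered sample of $\nu_k$ exponentials with rate $\alpha_k$. They are independent of $\log X_{km_k}$. The law of $\log X_{km_k}$ is within $\mathbb E|\log\Gamma_{km_k}|/(2A\alpha_k)$ of the uniform law on $[-A,A]$, in total variation.

Letting $A\to\infty$ removes the information in $X_{km_k}$. By sufficiency, $R^*$ is at least the Bayes risk based on the independent observations $G_k/\alpha_k$.

*Step 2: Separation along the faces.* Choose $b_j$ in the relative interior of $F_j$, and let
$$c=\sum_{j=1}^p\varepsilon^j\theta_jb_j\in\mathcal C,$$
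where the $\log\theta_j$ are independent and uniform on $[-D,D]$. We have $z_k'b_j=0$ for $j<j(k)$, and $z_k'b_{j(k)}>0$. Hence, uniformly in $\theta$,
$$\alpha_k=\varepsilon^{j(k)}\,(z_k'b_{j(k)})\,\theta_{j(k)}\,\{1+O(\varepsilon)\}.$$
Rescale each observation and each estimate by the known factor $\varepsilon^{j(k)}z_k'b_{j(k)}$. The loss is invariant under this change. As $\varepsilon\to0$, the problem separates into $p$ independent problems. In the $j$-th, a sufficient statistic $U_j$ is gamma with shape $M_j$ and rate $\theta_j$. The Bayes estimate is the posterior mean, and the Bayes risk is
$$M_j\,\mathbb E\big\{\log\mathbb E[\theta_j\mid U_j]-\mathbb E[\log\theta_j\mid U_j]\big\}. \tag{10}$$

*Step 3: Diffuse priors.* This step is classical (Girshick and Savage, 1951). Given $U_j$, the variable $\theta_jU_j$ is $\mathrm{Gamma}(M_j)$ truncated to $[U_je^{-D},U_je^{D}]$. As $D\to\infty$, these endpoints tend to $0$ and $\infty$ in probability. The nonnegative expression in braces in (10) therefore tends to $\log M_j-\psi(M_j)$ in probability. By Fatou's lemma, the lower limit of (10) is at least $\rho(M_j)$. Summing over $j$ completes the proof. ∎

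The two bounds together give our main result.

**Theorem 4 (Minimaxity).** *Suppose that $m_k\ge2$ for all $k$.*

*(i) In every design,*
$$p/2<R^*\le R(\hat\alpha)<0.68\,p .$$

*(ii) As $\min_km_k\to\infty$, both $R^*/p$ and $R(\hat\alpha)/p$ tend to $1/2$, uniformly in $K$, $p$ and the covariates.*

*(iii) Suppose that the $z_k$ fall into $p$ classes of proportional vectors, and let $M_j$ be the sum of $\nu_k$ over class $j$. Then $\hat\alpha$ is exactly minimax:*
$$R(\hat\alpha)=R^*=\sum_{j=1}^p\rho(M_j).$$
*This covers a common shape ($p=1$) and all saturated designs ($K=p$).*

*Proof.* Parts (i) and (ii) follow from Theorems 2 and 3, Lemma 3 and $C_\nu\to1/2$.

In (iii), proportional vectors have the same value of $j(k)$, and all $p$ values occur. So the class totals are the numbers $M_j$ of Theorem 3. The vector $u_k$ is constant on each class, and its $p$ values are linearly independent. The supremum in (5) therefore separates into
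$$\Lambda=\sum_jM_j\,\phi(G^{(j)}/M_j),$$
where $G^{(j)}\sim\mathrm{Gamma}(M_j)$ is the sum of the $G_k$ over class $j$. Thus $\mathbb E\Lambda=\sum_j\rho(M_j)$, and Theorems 1 and 3 give matching bounds. ∎

**Remark 2.** PHC stops at a fixed time and may produce no failures, so it admits no bound that is uniform in the scales. Its data are, however, an initial segment of a progressive Type-II sample. Fix integers $2\le m_k'\le m_k$, and define the estimator and the loss using the first $m_k'$ failures. Let $\mathcal E$ be the event that all these failures occur before the deadline. Then Theorem 2 gives $\mathbb E[\ell\,\mathbf 1_{\mathcal E}]<0.68p$.

### 3.5 Worst-Case Risk of the ML and Two-Step Estimators

Theorem 4 has no analogue for the likelihood-based estimators, even when $p=1$ and $z_k=1$. At a single level, the ML estimator $\hat\alpha_{ML}$ is the root of the strictly decreasing profile score
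$$s(\beta)=\frac m\beta+\sum_{i=1}^m\log X_i-m\,\frac{\sum_je_j^\beta\log e_j}{\sum_je_j^\beta}. \tag{11}$$
The two-step estimator $\hat\alpha_{TS}$ of Konar et al. (2026) is, in this case, the average of the $K$ level-wise ML estimates.

**Theorem 5.** *Let $p=1$, $z_k=1$ and $m_k=m$.*

*(i) For fixed $m\ge3$,*
$$\liminf_{K\to\infty}K^{-1}R(\hat\alpha_{TS})\ge(m-1)\,\phi(1-2/m)>0 .$$

*(ii) For $K=1$, $R(\hat\alpha_{ML})\to\infty$ as $m\to\infty$. More precisely, for every $M>0$,*
$$\liminf_{m\to\infty}\ \sup_{\text{scheme}}\ \mathbb P\Big\{\sqrt m\,\Big(\frac{\hat\alpha_{ML}}{\alpha}-1\Big)<-\frac M4\Big\}\ge\Phi(M/2)$$
*at $\alpha=\lambda=1$, where $\Phi$ is the standard normal distribution function.*

*Proof.* (i) Use Type-II censoring and let $n\to\infty$. The score (11) at level $k$ tends to $m/\beta-G_k/\alpha$, so its root tends to $m\alpha/G_k$. This limit has mean $m\alpha/(m-2)$. Apply Fatou's lemma in $n$. Then apply the law of large numbers and Fatou's lemma in $K$.

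(ii) We use the law of the iterated logarithm to time a single removal, in the spirit of the optional stopping examples of Robbins (1952). Construct all samples from one Poisson sequence $(\Gamma_i)$, as in Lemma 1. The index
$$J=\min\{j\ge1:\Gamma_j\le j-M\sqrt j\}$$
is almost surely finite. Put $A=\sqrt{m/J}$. If $J\le m-2$, withdraw all but $n'=\lfloor ne^{-A}\rfloor$ survivors at the $J$-th failure. Make no other removal before the end. Since $\Gamma_j=S(X_j;1)$ is observable, this is a scheme for all large $n$.

Let $n\to\infty$ with $m$ fixed, on the event $J\le m-2$. Then $n'X_i\to t_i$, where
$$t_i=e^{-A}\Gamma_i\quad(i\le J),\qquad t_i=e^{-A}\Gamma_J+\Gamma_i-\Gamma_J\quad(i>J).$$
The score (11) is invariant under a change of time unit. It therefore tends to
$$s_m(\beta)=\frac m\beta+\sum_{i=1}^m\log\frac{t_i}{t_m}+m\,\pi\log\frac{t_m}{t_J},\qquad \pi=\frac{(e^A-1)t_J^\beta}{(e^A-1)t_J^\beta+t_m^\beta}.$$

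Now put $\beta=1-\eta/\sqrt m$ with $\eta=M/4$. Condition on $J,\Gamma_1,\dots,\Gamma_J$ and let $m\to\infty$. The increments after $J$ form a fresh Poisson process. We have
$$\frac{t_m^\beta}{m}\to1,\qquad m\pi\to\Gamma_Je^{\eta/\sqrt J},\qquad\frac1{\sqrt m}\log\frac{t_m}{t_i}\to\frac1{\sqrt J}\quad(i\le J)$$
in probability. Since $me^{-A}\to0$, the sum $\sum_{i>J}\log(t_m/t_i)$ differs by $o_p(1)$ from a $\mathrm{Gamma}(m-J-1)$ variable. The central limit theorem gives
$$\frac{s_m(\beta)}{\sqrt m}\xrightarrow{d}Z+\eta-\sqrt J+\frac{\Gamma_J}{\sqrt J}\,e^{\eta/\sqrt J},\qquad Z\sim N(0,1).$$
Put $v=M/\sqrt J$, which lies in $(0,1)$ because $\Gamma_J>0$. We have $\Gamma_J\le J(1-v)$ and
$$(1-v)e^{v/4}\le\frac{1-v}{1-v/4}\le1-\frac{3v}4 .$$
So the limit is at most $Z+M/4-3M/4=Z-M/2$.

The events $\{\hat\alpha_{ML}<\beta\}$ and $\{s(\beta)<0\}$ coincide, which proves the probability bound. On this event the loss is at least $M^2/32+o(1)$. Since $M$ is arbitrary, the worst-case risk diverges. ∎

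**Remark 3.** The scheme in (ii) uses an enormous $n$. It shows that ML has no root-$m$ guarantee over all schemes, and says little about ML under common plans. Part (i) is of more practical concern: it is the incidental parameter bias of Neyman and Scott (1948). It is consistent with the simulations of Konar et al. (2026), where all six reported 95% intervals for the coefficient with true value $7$ lie above $7$.

## 4 Inference on the Stress Coefficients

### 4.1 Confidence Regions for the Shape Coefficients

Let $q_\delta(c)$ be the $(1-\delta)$-quantile of $\Lambda^*(\sum_kG_ku_k)$. It can be computed by simulating $K$ gamma variables, without reference to the scheme. Define
$$I=\sum_k\nu_ku_ku_k',\qquad h^2=\max_ku_k'I^{-1}u_k .$$

**Theorem 6.** *The following statements hold under every scheme.*

*(i) The region $\{c:\Lambda(c)\le q_\delta(c)\}$ has coverage exactly $1-\delta$. Each of its points satisfies $\ell(\alpha,\hat\alpha)\le q_\delta(c)\le0.68p/\delta$.*

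*(ii) If $p$ is fixed and $h\to0$, then the convex region $\{c:2\ell(\alpha,\hat\alpha)\le\chi^2_{p,1-\delta}\}$ has asymptotic coverage at least $1-\delta$, uniformly over schemes and scales.*

*Proof.* (i) The vector $W$ has a density, and the level sets of $\Lambda^*$ have Lebesgue measure zero. So $\Lambda$ has a continuous law, and Lemma 1 gives exact coverage. The inequalities follow from Theorem 1, Theorem 2 and Markov's inequality.

(ii) Put $\xi^2=(W-\mathbb EW)'I^{-1}(W-\mathbb EW)$. For $r$ in (5), put $v^2=r'Ir$, so that $|u_k'r|\le hv$. Since
$$x-\log(1+x)\ge\frac{x^2}{2(1+|x|)}\qquad(x>-1),$$
the expression maximized in (5) is at most $v\xi-v^2/\{2(1+hv)\}$. If $2h\xi<1$, this can be nonnegative only when $1+hv\le(1-2h\xi)^{-1}$. Maximizing over $v$ then gives
$$2\Lambda\le\frac{\xi^2}{1-2h\xi}.$$
Write each $G_k$ as a sum of $\nu_k$ standard exponentials. Since $\sum_k\nu_k|I^{-1/2}u_k|^3\le hp\to0$, Lyapunov's theorem gives $\xi^2\xrightarrow{d}\chi^2_p$. The result follows from Theorem 1. ∎

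**Remark 4.** We always have $h^2\le1/\min_k\nu_k$, so (ii) applies when the failure counts grow. It also applies with two failures per level, provided that the number of levels grows and no level dominates the design.

### 4.2 Estimating the Scale Coefficients Using Regression

Now assume the Arrhenius–inverse power law $\log\lambda_k=z_k'a$. Define
$$v_k(\beta)=\frac{\log S_k(X_{km_k};\beta)-\psi(m_k)}{\beta},$$
and let $\hat a$ minimize $\sum_k\nu_k\{v_k(\hat\alpha_k)-z_k'a\}^2$. Write $\|x\|^2=\sum_k\nu_kx_k^2$ for $x\in\mathbb R^K$.

**Theorem 7.** *For every design and every scheme,*
$$\mathbb E\,\big\|(z_k'\hat a-z_k'a)_{k\le K}\big\|\le\frac{\sqrt p+3p\,\log(\max_kn_k)}{\min_k\alpha_k}.$$

*Proof.* By Lemma 1,
$$v_k(\alpha_k)-z_k'a=\{\log\Gamma_{km_k}-\psi(m_k)\}/\alpha_k .$$
These errors are independent and centered, with variances $\psi'(m_k)/\alpha_k^2\le1/(\nu_k\alpha_k^2)$. Their weighted least squares projection onto a $p$-dimensional space has expected norm at most $\sqrt p/\min_k\alpha_k$.

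It remains to bound the effect of replacing $\alpha_k$ by $\hat\alpha_k$. The derivative of $v_k$ with respect to $1/\beta$ is
$$-\sum_j\pi_j\log\pi_j-\psi(m_k),\qquad\pi_j=e_{kj}^\beta\Big/\sum_ie_{ki}^\beta .$$
Both the entropy and $\psi(m_k)$ lie in $[0,\log n_k]$. With $t_k=\alpha_k/\hat\alpha_k$, we obtain
$$|v_k(\hat\alpha_k)-v_k(\alpha_k)|\le|t_k-1|\,(\log n_k)/\alpha_k .$$
Since $\phi(t)\ge(\sqrt t-1)^2$, Theorem 1 gives $\|\sqrt t-1\|\le\sqrt\Lambda$. In particular $\sqrt{t_k}\le1+\sqrt\Lambda$ for every $k$, and so
$$\|t-1\|\le2\sqrt\Lambda+\Lambda .$$
By Theorem 2, the right side has mean at most $3p$. Projection does not increase the norm, and the triangle inequality completes the proof. ∎

**Remark 5.** If the $n_k$ are bounded, the shapes lie in a compact subset of $(0,\infty)$, and $K^{-1}\sum_kz_kz_k'$ is nondegenerate in the limit, then both $\hat c$ and $\hat a$ are $\sqrt K$-consistent. Two failures per level suffice.

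The pivots $\Gamma_{km_k}$ are independent of the $G_k$. Any fixed acceptance region for them can therefore be combined with Theorem 6(i) to give an exact joint region for $(a,c)$. This construction applies to any scale model, including the relation $\lambda_k=z_k'a$ used by Konar et al. (2026).

## 5 Data Illustration

Konar et al. (2026) analyze three temperature–voltage settings, with $n_k=4$, $m_k=3$ and removal plan $(1,0,0)$. Here $K=p=3$, so (3) reduces to $H_k(\hat\alpha_k)=2$. With $x_i=X_{ki}^\beta$, this equation is
$$(2x_1+x_2+x_3)^2=8e^2\,x_1(x_1+x_2).$$

| Stress | Failure times | Reported ML estimate | $\hat\alpha_k$ |
|---|---|---|---|
| 348 K, 3 V | 620, 632, 685 | 25.3 | 21.7 |
| 348 K, 5 V | 380, 460, 596 | 6.33 | 5.13 |
| 378 K, 5 V | 146, 332, 400 | 3.39 | 2.55 |

By Theorem 4(iii), the estimator is exactly minimax for this design, with worst-case risk $3\rho(2)\approx1.62$. The design leaves no residual degrees of freedom for a second-stage regression, but Theorem 6(i) still gives an exact confidence region for the three coefficients.

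## 6 Concluding Remarks

Once at least two failures per level are guaranteed, no removal rule makes the loss of $\hat\alpha$ exceed that of ML in an uncensored gamma regression. This comparison determines the minimax risk exactly in common-shape and saturated designs, to within a factor of $1.36$ in all designs, and with the sharp constant as the failure counts grow.

The optimality statements concern the worst scheme and unrestricted scales. A known fixed plan or a correct scale model can allow more efficient estimation. Two questions remain open: whether $\hat\alpha$ is exactly minimax in every design, and whether a comparable theory exists for tests stopped at a fixed time with very few failures per level.
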